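# The sharp number of measurements for nonuniform support recovery by Orthogonal Matching Pursuit with independent heavy-tailed columns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Li, extending work of Tropp and Gilbert, showed that \(s\) iterations of Orthogonal Matching Pursuit (OMP) find the support of a fixed \(s\)-sparse signal \(x\in\mathbb R^n\) from \(O(s\log n)\) noisy measurements, when the columns of the matrix are independent and subgaussian and the nonzero entries of \(x\) dominate the noise. We determine how far the subgaussian assumption can be relaxed. Suppose that the columns are independent, nearly normalized, and have \(\psi_\alpha\) marginals with a fixed, sufficiently large constant, where \(0<\alpha\le1\). Suppose that the noise is independent of the matrix and has norm at most \(\nu\) times the smallest nonzero magnitude in \(x\). For large \(n\) and \(s\le n/1000\), the worst-case number of measurements needed for recovery in \(s\) iterations has order
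\[
s\log^{1/\alpha}n+(1+\nu^2)\log^{2/\alpha}n .
\]
Thus, for \(s\ge\log n\) and bounded \(\nu\), the bound \(O(s\log n)\) extends to subexponential columns and to no larger \(\psi_\alpha\) class. The main lower bound uses a noiseless signal and i.i.d. centered isotropic columns of unit norm. It rests on the fact that OMP treats two statistically identical halves of the support very unequally. The same effect shows that appending one deterministic column to a suitable subgaussian matrix can raise the number of measurements from \(O(s\log n)\) to at least a constant times \(s^2\).

*Keywords:* Orthogonal Matching Pursuit; Support recovery; Heavy-tailed random matrices; Log-concave ensembles; Lower bounds

## 1. Introduction

Consider the observations
\[
y=Ax+z, \tag{1.1}
\]
where \(A\) is an \(m\times n\) random matrix, \(x\in\mathbb R^n\) has \(s\) nonzero entries, and the noise \(z\) is independent of \(A\). Orthogonal Matching Pursuit estimates the support of \(x\) by adding one index per iteration. We ask how large \(m\) must be for the first \(s\) indices to be the correct ones. The question is nonuniform: \(x\) is fixed before \(A\) is drawn.

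Tropp and Gilbert [16] proved that \(m=O(s\log n)\) suffices when \(z=0\). Lin and Li [14] obtained the same order with noise, provided that the nonzero entries of \(x\) exceed a constant multiple of \(\|z\|_2\). Related results for Gaussian and subgaussian designs appear in [6,10]. The theorems of [14,16] apply to *admissible* matrices. These have independent, nearly normalized columns and well-conditioned submatrices, and they satisfy a joint correlation property. That property amounts to a subgaussian tail for every marginal of every column.

Many natural ensembles have heavier tails. Adamczak, Litvak, Pajor and Tomczak-Jaegermann [1] studied independent subexponential columns, including isotropic log-concave ones. Guédon, Litvak, Pajor and Tomczak-Jaegermann [7] treated tails of the form \(\exp(-t^\alpha)\), \(0<\alpha\le2\). Their bounds for the restricted isometry property (RIP) require \(m\) of order \(s\log^{2/\alpha}(n/s)\), and they show this to be sharp for \(1\le\alpha\le2\). Under the RIP, OMP reconstructs the signal stably in \(O(s)\) iterations [18], although it may select wrong indices. The argument of [14,16] leads to the same exponent, since it needs \(\exp(-c(m/s)^{\alpha/2})\) to be smaller than \(1/n\). For basis pursuit with independent rows, the RIP is known to overstate the cost of heavy tails [5]. We know of no corresponding result for OMP with independent columns.

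The lower bounds for OMP that we know of concern other settings. They let the signal depend on the matrix [15], use a worst-case dictionary of given coherence [2], or let an adversary add rows [11].

Our first contribution is a lower bound for a fixed signal and i.i.d. centered isotropic columns of unit norm. Apart from one shared coordinate, each column lies in one of two orthogonal subspaces, chosen by a fair coin. We prove that at some iteration the unselected part of the support contains order \(s\) more columns of one kind than of the other. The residual then has a component of order \(s/\sqrt m\) in a *deterministic* direction. A column outside the support that leans in this direction is selected by mistake.

Our second contribution is a matching upper bound for all ensembles with independent, nearly normalized \(\psi_\alpha\) columns, \(0<\alpha\le1\). The correct coefficient of \(s\) turns out to be \(\log^{1/\alpha}n\), the square root of what the earlier arguments give. In particular, for \(s\ge\log n\) and noise at the level allowed in [14], every isotropic log-concave ensemble needs only \(O(s\log n)\) measurements.

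Section 2 describes the algorithm and Section 3 the ensembles. The results are stated in Section 4. Section 5 proves the main lower bounds. Section 6 proves the upper bound and determines the sharp order.

We write \([n]=\{1,\dots,n\}\), \(T=\operatorname{supp}(x)\) and \(x_{\min}=\min_{k\in T}|x_k|\). The \(j\)th column of \(A\) is \(A_j\), the submatrix with columns in \(S\) is \(A_S\), and \(P_S\) is the orthogonal projection onto the range of \(A_S\). The all-ones vector is \(\mathbf 1\) and the indicator vector of \(T\) is \(\mathbf 1_T\). For a matrix, \(\|\cdot\|\) is the operator norm. For a random variable, \(\|\xi\|_{L^q}=(\mathbb E|\xi|^q)^{1/q}\). The positive constants \(C,c\) may change from line to line. They are absolute in Section 5 and may depend on the tail parameters in Section 6.

## 2. Orthogonal Matching Pursuit

We use the algorithm in Table 1, with the same convention for ties as in [14].

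**Table 1.** Orthogonal Matching Pursuit.

| Step | Operation |
|---|---|
| Start | Put \(\Omega_0=\emptyset\) and \(t=0\). |
| Residual | Compute \((I-P_{\Omega_t})y\), and halt if the stopping rule is met. |
| Selection | Add to \(\Omega_t\) the smallest \(j\) maximizing \(\lvert\langle A_j,(I-P_{\Omega_t})y\rangle\rvert\). Call the result \(\Omega_{t+1}\), increase \(t\), and repeat. |

We say that OMP *succeeds* if \(s\) iterations give \(\Omega_s=T\).

Following [16], we compare OMP with its *restricted run*, which may only select indices of \(T\) that have not yet been selected. Let \(k_1,\dots,k_s\) be the choices of the restricted run, and put
\[
S_t=\{k_1,\dots,k_t\},\qquad U_t=T\setminus S_t,\qquad r_t=(I-P_{S_t})y,\qquad c_t=\|A_T^*r_t\|_\infty .
\]
These quantities depend only on \(A_T\), \(x\) and \(z\). We call \(\langle A_k,r_t\rangle\) the *score* of \(k\) at time \(t\).

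**Lemma 2.1.** *If \(\max_{j\notin T}|\langle A_j,r_t\rangle|<c_t\) for all \(t<s\), then OMP succeeds. If \(\max_{j\notin T}|\langle A_j,r_t\rangle|>c_t\) for some \(t<s\), then it does not.*

**Proof.** Indices in \(S_t\) have score zero. Under the first hypothesis, induction therefore gives \(\Omega_t=S_t\) for all \(t\le s\). Conversely, if OMP succeeds, then every iteration selects a new index of \(T\), so the two runs coincide. This is incompatible with the second hypothesis. □

**Lemma 2.2.** *Suppose that the columns of \(A_T\) are linearly independent unit vectors, and put \(f_t=(I-P_{S_t})A_{k_{t+1}}\). Then \(f_0,\dots,f_{s-1}\) is an orthogonal basis of the range of \(A_T\), with \(\lambda_{\min}(A_T^*A_T)\le\|f_t\|_2^2\le1\). Moreover,*
\[
r_{t+1}=r_t\pm\frac{c_t}{\|f_t\|_2^2}f_t,\qquad\quad \sum_{t<s}c_t^2\le\|y\|_2^2 . \tag{2.1}
\]

**Proof.** The \(f_t\) are the Gram–Schmidt vectors of \(A_{k_1},\dots,A_{k_s}\). Each is a projection of a unit vector, and equals \(A_Tv\) for some \(v\) with \(v_{k_{t+1}}=1\). This gives the norm bounds. Since \(|\langle r_t,f_t\rangle|=c_t\), the recursion follows, and \(\|r_t\|_2^2-\|r_{t+1}\|_2^2=c_t^2/\|f_t\|_2^2\ge c_t^2\). Now sum over \(t\). □

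## 3. Random measurement ensembles

Fix \(0<\alpha\le1\) and \(K\ge1\), and write \(X_j=\sqrt m\,A_j\). We call \(A\) an *\((\alpha,K)\)-ensemble* if it has the following properties.

- **(M0)** The columns are independent.
- **(M1)** Almost surely, \(1/2\le\|A_j\|_2^2\le2\) for all \(j\).
- **(M2)** \(\|\langle X_j,\theta\rangle\|_{L^q}\le Kq^{1/\alpha}\) for all \(j\), all unit vectors \(\theta\) and all \(q\ge1\).

Property (M2) is the \(\psi_\alpha\) condition, and \(\alpha=1\) is the subexponential case. The joint correlation property of [14,16] corresponds to \(\alpha=2\). A column is called *centered isotropic* if \(\mathbb EX_j=0\) and \(\mathbb EX_jX_j^*=I\).

**Two-block columns.** Let \(m=2d+1\). Take an orthogonal decomposition \(\mathbb R^m=\mathbb Re_0\oplus V_+\oplus V_-\), where \(\|e_0\|_2=1\) and \(\dim V_\pm=d\). Let \(\sigma\) be a uniform random sign. Given \(\sigma\), let \(B\) be uniform on the unit sphere of \(V_\sigma\). Let \(\rho\in[0,\sqrt m]\) be independent of \((\sigma,B)\). A *two-block column* is a copy of
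\[
\frac{\rho\sigma}{\sqrt m}\,e_0+\sqrt{1-\frac{\rho^2}{m}}\;B . \tag{3.1}
\]
It has unit norm. If \(\mathbb E\rho^2=1\), it is centered isotropic, because \(\mathbb E(B\mid\sigma)=0\) and \(\mathbb E(m-\rho^2)/(2d)=1\). The usual moment bound on the sphere gives
\[
\|\langle X_j,\theta\rangle\|_{L^q}\le\|\rho\|_{L^q}+C\sqrt q . \tag{3.2}
\]
In particular, \(\rho\equiv1\) gives a subgaussian column.

**Spiked two-block columns.** Let \(1\le s\le n/2\), and put
\[
L=\log^{1/\alpha}n,\qquad \lambda=\min\{L,\sqrt m\},\qquad \pi=(sn)^{-1/2}.
\]
Assume that \(n\ge n_0(\alpha)\), so that \(1\le L^2\le\sqrt n/2\). Let \(\rho=\lambda\) with probability \(\pi\), and let \(\rho=a\) otherwise, where \(a^2=(1-\pi\lambda^2)/(1-\pi)\in[1/2,1]\). Then \(\mathbb E\rho^2=1\) and \(\|\rho\|_{L^q}\le1+Ln^{-1/(2q)}\). Maximizing over \(\log n\) shows that
\[
Ln^{-1/(2q)}\le\Big(\frac{2q}{e\alpha}\Big)^{1/\alpha}. \tag{3.3}
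\]
By (3.2), \(n\) independent columns of this kind form an \((\alpha,K_\alpha)\)-ensemble, where \(K_\alpha\) depends only on \(\alpha\).

## 4. Main results

### 4.1. Two-block matrices

The first theorem shows the mechanism in its simplest form.

**Theorem 4.1.** *There are absolute constants \(C,c>0\) with the following property. Let \(s\ge2\), and let \(m\) be odd with*
\[
Cs\sqrt{\log s}\le m\le cs^2 .
\]
*Let \(A_1,\dots,A_{n-1}\) be independent two-block columns with \(\rho\equiv1\), and let \(A_n=e_0\). Fix \(T\subset[n-1]\) with \(|T|=s\). For \(x=\mathbf 1_T\) and \(z=0\), OMP succeeds with probability at most \(C/s\).*

**Theorem 4.2.** *There are absolute constants \(C,c>0\) with the following property. Let \(0<\alpha\le1\), \(n\ge n_0(\alpha)\) and \(2\le s\le n/2\). Let \(m\) be odd with*
\[
Cs\sqrt{\log s}\le m\le cs\min\{s,\log^{1/\alpha}n\}.
\]
*Let \(A\) consist of \(n\) independent spiked two-block columns, so that it is an \((\alpha,K_\alpha)\)-ensemble with i.i.d. centered isotropic columns of unit norm. Fix \(T\subset[n]\) with \(|T|=s\). For \(x=\mathbf 1_T\) and \(z=0\), OMP succeeds with probability at most \(C/s+5\sqrt{s/n}\).*

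**Remark 4.3.** Without its last column, the matrix in Theorem 4.1 is admissible, and \(O(s\log n)\) measurements suffice [14,16]. The added column has inner product \(\pm m^{-1/2}\) with every other column. After a rotation it can be any prescribed unit vector, for example the intercept column \(m^{-1/2}\mathbf 1\).

### 4.2. General matrices with independent columns

**Theorem 4.4.** *Let \(0<\alpha\le1\), \(K\ge1\), \(n\ge2\) and \(0<\beta\le1/2\). Suppose that \(A\) satisfies (M0) and (M2), and let \(\beta_0\) be the probability that \(\|A_j\|_2^2\notin[1/2,2]\) for some \(j\). Fix \(x\) with \(s\) nonzero entries, and let \(z\) be independent of \(A\) with \(\|z\|_2\le\nu x_{\min}\). If*
\[
m\ge C(\alpha,K)\Big(s\log^{1/\alpha}\frac n\beta+(1+\nu^2)\log^{2/\alpha}\frac n\beta\Big), \tag{4.1}
\]
*then OMP succeeds on an event of probability at least \(1-\beta-\beta_0\).*

*If also \(\|z\|_2\le b_2\le x_{\min}/3\), then on this event the rule that stops once the residual has \(l_2\) norm at most \(b_2\) stops after exactly \(s\) iterations.*

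No centering, isotropy or identical distribution is assumed. Nor is there a hypothesis on singular values.

**Corollary 4.5.** *Let \(X_1,\dots,X_n\) be independent centered isotropic log-concave vectors, and let \(x,z,\nu,\beta\) be as in Theorem 4.4. There is an absolute constant \(C\) such that OMP succeeds with probability at least \(1-2\beta\) whenever*
\[
m\ge C\log\frac n\beta\,\Big(s+(1+\nu^2)\log\frac n\beta\Big).
\]

Indeed, Borell's lemma gives (M2) with \(\alpha=1\) and an absolute \(K\); see [1, Lemma 2.5]. The thin-shell inequality of [8] states that \(\mathbb P(|\|A_j\|_2-1|\ge t)\le C\exp(-c\sqrt m\min\{t,t^3\})\). Hence \(\beta_0\le Cne^{-c\sqrt m}\le\beta\).

### 4.3. The sharp order

Let \(m^*(s,n,\nu)\) be the least \(m_0\) such that OMP succeeds with probability at least \(1/2\) for every \(m\ge m_0\), every \(m\times n\) \((\alpha,K)\)-ensemble, every fixed \(x\) with \(s\) nonzero entries, and every fixed \(z\) with \(\|z\|_2\le\nu x_{\min}\).

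**Theorem 4.6.** *Let \(0<\alpha\le1\), and let \(K\) and \(n\) be sufficiently large in terms of \(\alpha\). For all \(1\le s\le n/1000\) and \(\nu\ge0\),*
\[
m^*(s,n,\nu)\asymp s\log^{1/\alpha}n+(1+\nu^2)\log^{2/\alpha}n ,
\]
*with constants depending only on \(\alpha\) and \(K\).*

**Remark 4.7.** (a) For \(\log n\le s\le n/1000\) and bounded \(\nu\), the order \(s\log n\) of [14] is therefore valid throughout the class when \(\alpha=1\). It is invalid for every \(\alpha<1\).

(b) The loss for \(\alpha<1\) is caused by the adaptive choices of OMP. Take centered unit columns, \(x=\mathbf 1_T\), \(z=0\) and \(m\ge C(\alpha,K)(s\log n+L^2)\). Symmetrization and Lemma 6.1 below give \(\|A^*y-x\|_\infty<1/2\) with probability at least \(1-1/n\). So when \(\alpha<1\), \(L=o(s)\) and \(s=o(n)\), Theorem 4.2 contains cases in which one thresholding step finds the support while OMP fails, both with probability tending to one.

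(c) Theorem 4.6 concerns the worst ensemble in the class. We do not claim that its lower bound holds for matrices with independent entries, or for OMP with more than \(s\) iterations.

## 5. Proofs for two-block matrices

### 5.1. Lemmas

In Lemmas 5.1 and 5.2, the columns \(A_k\), \(k\in T\), are independent two-block columns with \(\rho\equiv a\in[1/2,1]\), and \(y=\sum_{k\in T}A_k\). Let \(\sigma_k,B_k\) be the variables in (3.1). We now write \(\sigma=(\sigma_k)_{k\in T}\), and \(B\) for the matrix with columns \(B_k\). Let \(\Pi_\pm\) be the orthogonal projections onto \(V_\pm\), and put
\[
\delta=\sqrt{s/m},\qquad G=A_T^*A_T=I+E,\qquad h=E\mathbf 1 .
\]
We assume that
\[
s\ge C_0,\qquad m\ge C_0s\sqrt{\log s} \tag{5.1}
\]
for a large constant \(C_0\). Both \(\delta\) and \(\delta^2\sqrt{\log s}\) can then be made as small as we wish.

**Lemma 5.1.** *There is an absolute constant \(C_1\ge1\) with the following property. For every \(\gamma\in(0,1)\) there are \(\kappa\in(0,1/2)\) and \(C_0\) such that, under (5.1), the following statements hold together with probability at least \(1-C_0/s\).*

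1. *\(\|E\|\le C_1\delta\), and the eigenvalues of \(G\) and \(B^*B\) lie in \([1/2,2]\).*
2. *\(\|E_{UU}\|\le\gamma\delta/8\) for every \(U\subset T\) with \(|U|\le\kappa s\).*
3. *\(\|h\|_1\ge\delta s/4\) and \(|\sum_kh_k|\le\gamma\delta s\).*
4. *If \(t<s\) and \(i,i'\in U_{t+1}\) have the same sign \(b\), then*
\[
|\langle B_i-B_{i'},f_t\rangle|\le C_1\sqrt{\frac{\log s}{m}}\;\|\Pi_bf_t\|_2 .
\]

**Proof.** With probability at least \(1-2e^{-s/18}\), each sign occurs at least \(s/3\) times. We condition on such a choice of signs. Put \(H=B^*B-I\). Then \(E-H=(a^2/m)(\sigma\sigma^*-B^*B)\). Both matrices in the bracket are positive semidefinite with trace \(s\), so
\[
\|E-H\|\le\delta^2. \tag{5.2}
\]

*Statements 1 and 2.* Consider a matrix of \(u\le d\) independent uniform unit vectors in \(\mathbb R^d\). By [17, Theorem 5.58], its singular values lie within \(C(\sqrt u+w)/\sqrt d\) of \(1\) with probability at least \(1-2e^{-w^2}\), for every \(w\ge0\). We apply this in each block.

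Taking \(w=\sqrt s\) gives \(\|H\|\le C\delta\), and integrating the tail gives \(\mathbb E\|B\|^2\le C\). There are at most \((e/\kappa)^{\kappa s}\) sets \(U\) of size \(\lfloor\kappa s\rfloor\). Taking \(w^2=2\kappa s\log(e/\kappa)\) gives
\[
\|H_{UU}\|\le C\sqrt{\kappa\log(e/\kappa)}\,\delta
\]
for all of them, with probability at least \(1-4e^{-\kappa s}\). Choose \(\kappa\) so that the right side is at most \(\gamma\delta/16\), and use (5.2).

*Statement 3.* Put \(g=H\mathbf 1\). Given \(B_k\), the entry \(g_k\) is a sum of at least \(s/4\) independent symmetric variables, each with variance \(1/d\) and fourth moment at most \(3/d^2\). Thus \(\mathbb Eg_k^4\le3(\mathbb Eg_k^2)^2\), and Hölder's inequality gives
\[
\mathbb E|g_k|\ge(\mathbb Eg_k^2/3)^{1/2}\ge\delta/\sqrt6 .
\]
Next,
\[
\|g\|_1=\max_{\varepsilon\in\{\pm1\}^T}\sum_{k\ne i}\varepsilon_k\langle B_k,B_i\rangle .
\]
For fixed \(\varepsilon\), the gradient of this sum in \(B_k\) is \(\sum_{i\ne k}(\varepsilon_k+\varepsilon_i)B_i\), which has norm at most \(2\sqrt s\|B\|\). The Poincaré inequality on a product of spheres \(S^{d-1}\) has constant \(1/(d-1)\). Therefore
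\[
\operatorname{Var}\|g\|_1\le\frac{4s^2\,\mathbb E\|B\|^2}{d-1}\le C\delta^2s .
\]
The sum \(\sum_kg_k=2\sum_{k<i}\langle B_k,B_i\rangle\) has centered uncorrelated terms, so its variance is also at most \(C\delta^2s\). By Chebyshev's inequality, \(\|g\|_1\ge\delta s/3\) and \(|\sum_kg_k|\le\gamma\delta s/2\) with probability at least \(1-C/(\gamma^2s)\). Finally, \(\|h-g\|_1\le\delta^2s\) by (5.2).

*Statement 4.* Fix distinct \(i,i'\) of sign \(b\), and fix \(t\le s-3\). Condition on \(B_i+B_{i'}\) and on all the other \(B_k\). This determines \(y\). It therefore determines the run on \(y\) that is restricted to \(T\setminus\{i,i'\}\), and in particular the Gram–Schmidt vector \(f_t'\) of that run. If \(i,i'\in U_{t+1}\), the two restricted runs make the same first \(t+1\) choices, so \(f_t=f_t'\).

Conditionally, \(B_i-B_{i'}\) is uniform on a sphere of radius at most \(2\) in the \((d-1)\)-dimensional space \(V_b\cap(B_i+B_{i'})^\perp\). Hence
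\[
\mathbb P\big(|\langle B_i-B_{i'},f_t'\rangle|>2w\|\Pi_bf_t'\|_2\big)\le2e^{-(d-1)w^2/2}.
\]
Take \(w^2=8\log s/(d-1)\), and sum over the at most \(s^3\) triples \((i,i',t)\). □

The next lemma is the core of the lower bound. The largest score starts above \(1\), so by (2.1) it must later fall below \(1\). The two blocks barely interact, and OMP always works on the block with the higher score. Hence, after the fall, one block always has only low scores. Near the end of the run most scores are close to \(1\) again. These two facts are compatible only if the blocks are far out of balance.

**Lemma 5.2.** *There are absolute constants \(C_0,c_0>0\) such that, under (5.1), with probability at least \(1-C_0/s\) there is a time \(t<s\) with*
\[
c_t\le C_0\qquad\text{and}\qquad|\langle r_t,e_0\rangle|\ge c_0\,\frac{s}{\sqrt m}.
\]

**Proof.** Put \(\tau=(450C_1)^{-2}\) and \(\gamma=\tau/20\). Take \(\kappa\) from Lemma 5.1, and then take \(C_0\) sufficiently large. We work on the event of that lemma, so the rest of the argument is deterministic. By (2.1),
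\[
\sum_{t<s}c_t^2\le\|y\|_2^2=s+\sum_kh_k\le s+\gamma\delta s\le2s. \tag{5.3}
\]
When \(t\) is clear, we write \(S=S_t\) and \(U=U_t\).

*Step 1: the largest score falls below \(1\).* We have \(P_Sy=A_Sw\), where \(w=G_{SS}^{-1}(\mathbf 1+h)_S\). Extend \(w\) by zero to \(T\). The score of \(k\in U\) is then \(1+h_k-(Ew)_k\).

Let \(t\le\tau s\). Since \(\|h\|_2\le C_1\delta\sqrt s\), we have \(\|w\|_2\le4\sqrt{\tau s}\). Also
\[
\sum_{k\in T}(h_k)_+\ge\tfrac12\big(\tfrac14-\gamma\big)\delta s\ge\frac{\delta s}{9}.
\]
It follows that
\[
\sum_{k\in U}\big(\langle A_k,r_t\rangle-1\big)_+\ge\frac{\delta s}9-\|h_S\|_1-\|Ew\|_1\ge\Big(\frac19-5C_1\sqrt\tau\Big)\delta s=\frac{\delta s}{10}.
\]
Thus \(c_t\ge1+\delta/10\) for all \(t\le\tau s\).

If we had \(c_t>1-\gamma\delta\) for every \(t<s\), then
\[
\sum_{t<s}(c_t-1)\ge\frac{\tau\delta s}{10}-\gamma\delta s=\gamma\delta s.
\]
But \(c_t-1\le(c_t^2-1)/2\), so (5.3) bounds this sum by \(\gamma\delta s/2\). Hence there is \(t_0<s\) with
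\[
c_{t_0}\le1-\gamma\delta. \tag{5.4}
\]

*Step 2: most scores recover near the end.* For every \(t<s\),
\[
r_t=A_Tv,\qquad v_U=\mathbf 1,\qquad v_S=-G_{SS}^{-1}E_{SU}\mathbf 1 . \tag{5.5}
\]
The vector of scores on \(U\) is therefore \((I+Z)\mathbf 1\), where \(Z=E_{UU}-E_{US}G_{SS}^{-1}E_{SU}\).

Put \(u=\lfloor\kappa s\rfloor\ge\kappa s/2\) and \(t_1=s-u\). For \(t_1\le t<s\),
\[
\|Z\|\le\gamma\delta/8+2C_1^2\delta^2\le\gamma\delta/4,
\]
so \(\|Z\mathbf 1\|_2\le\gamma\delta\sqrt{|U|}/4\). Consequently, for these \(t\),
\[
\max_{k\in U'}\langle A_k,r_t\rangle\ge1-\frac{\gamma\delta}2\qquad\text{whenever }U'\subset U_t,\ |U'|\ge\frac{|U_t|}4 . \tag{5.6}
\]
In particular, \(t_0<t_1\).

*Step 3: one sign occurs fewer than \(u/4\) times in \(U_{t_1}\).* Suppose not. Then each sign occurs at least \(u/4\ge\kappa s/8\) times in \(U_t\) for all \(t\le t_1\). Define
\[
F_t=\min_{b=\pm}\ \max_{k\in U_t,\ \sigma_k=b}|\langle A_k,r_t\rangle| .
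\]
By (5.4) and (5.6),
\[
F_{t_1}-F_{t_0}\ge\gamma\delta/2. \tag{5.7}
\]

Fix \(t_0\le t<t_1\). Let \(b=-\sigma_{k_{t+1}}\) be the sign that is not selected at this iteration. Let \(W\) be the set of indices of sign \(b\) in \(U_t\), so that \(W\subset U_{t+1}\). The selected index has the largest absolute score, so the minimum defining \(F_t\) is attained at \(b\). By Lemma 2.2,
\[
F_{t+1}\le\max_{i\in W}|\langle A_i,r_{t+1}\rangle|\le F_t+2c_t\max_{i\in W}|\langle A_i,f_t\rangle| . \tag{5.8}
\]

Put \(\varphi_t=|\langle f_t,e_0\rangle|\). Since \(\Pi_bA_{k_{t+1}}=0\), the vector \(\Pi_bf_t\) lies in the span of the \(B_k\) with \(k\in S_t\) and \(\sigma_k=b\). For each such \(k\), the relation \(\langle A_k,f_t\rangle=0\) and (3.1) give \(|\langle B_k,\Pi_bf_t\rangle|\le2\varphi_t/\sqrt m\). As \(\lambda_{\min}(B^*B)\ge1/2\), we obtain
\[
\|\Pi_bf_t\|_2\le3\delta\varphi_t .
\]
Hence \(\sum_{i\in W}\langle B_i,f_t\rangle^2\le18\delta^2\varphi_t^2\). Because \(|W|\ge\kappa s/8\), some \(i'\in W\) satisfies \(|\langle B_{i'},f_t\rangle|\le12\varphi_t/\sqrt{\kappa m}\). Statement 4 of Lemma 5.1 compares every \(i\in W\) with \(i'\). Adding the \(e_0\) component of \(A_i\) gives
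\[
\max_{i\in W}|\langle A_i,f_t\rangle|\le\Big(\frac{13}{\sqrt\kappa}+3C_1\delta\sqrt{\log s}\Big)\frac{\varphi_t}{\sqrt m}. \tag{5.9}
\]

The \(f_t\) are orthogonal, lie in the range of \(A_T\), and have norm at most \(1\). Therefore
\[
\sum_t\varphi_t^2\le\|P_Te_0\|_2^2\le2\|A_T^*e_0\|_2^2\le2\delta^2.
\]
Together with (5.3), this yields \(\sum_tc_t\varphi_t\le2\delta\sqrt s\). Summing (5.8) and using (5.9), we find
\[
F_{t_1}-F_{t_0}\le4\delta\Big(\frac{13\delta}{\sqrt\kappa}+3C_1\delta^2\sqrt{\log s}\Big).
\]
For large \(C_0\) this contradicts (5.7).

*Step 4: the imbalance appears in the residual.* By Step 3, \(|\sum_{k\in U_{t_1}}\sigma_k|>u/2\). Each iteration changes this sum by one, so
\[
\Big|\sum_{k\in U_t}\sigma_k\Big|\ge\frac u4\ge\frac{\kappa s}8\qquad\text{for }t_1\le t\le t_1+\frac u4 .
\]
By (5.3), one of these times has \(c_t^2\le8s/u\le16/\kappa\). At that time the vector \(v\) in (5.5) satisfies \(\|v_S\|_1\le2C_1\delta s\le\kappa s/16\). Thus
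\[
|\langle r_t,e_0\rangle|=\frac a{\sqrt m}|\langle\sigma,v\rangle|\ge\frac{\kappa s}{32\sqrt m}. \qquad\square
\]

**Lemma 5.3.** *Let \(r\in\mathbb R^m\) be fixed, and take at least \(n/2\) independent spiked two-block columns. With probability at least \(1-4\sqrt{s/n}\), one of them satisfies*
\[
|\langle A_j,r\rangle|\ge\frac{\lambda}{\sqrt m}|\langle r,e_0\rangle|.
\]

**Proof.** A column has \(\rho=\lambda\) with probability \(\pi\). Given this event and the sign of the column, \(\langle B_j,r\rangle\) is symmetric. So the inequality holds for each column with probability at least \(\pi/2\). The probability that it holds for none is at most \(e^{-n\pi/4}\le4\sqrt{s/n}\). □

### 5.2. Proof of Theorem 4.1

Take \(C\ge C_0\). We may assume that \(s\ge C_0\), since otherwise the probability bound is trivial. Apply Lemma 5.2 with \(a=1\). At the time \(t\) that it provides,
\[
|\langle A_n,r_t\rangle|\ge\frac{c_0s}{\sqrt m}\ge\frac{c_0}{\sqrt c}>C_0\ge c_t
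\]
if \(c\) is small enough. Lemma 2.1 completes the proof. □

### 5.3. Proof of Theorem 4.2

Again we may assume (5.1). With probability at least \(1-s\pi=1-\sqrt{s/n}\), every column in \(T\) has \(\rho=a\). Conditionally on this event, Lemma 5.2 provides a time \(t\), determined by \(A_T\), except with probability \(C_0/s\).

The residual \(r_t\) is independent of the columns outside \(T\). By Lemma 5.3, except with probability \(4\sqrt{s/n}\), some \(j\notin T\) has
\[
|\langle A_j,r_t\rangle|\ge\frac{c_0\lambda s}{m}=c_0\min\Big\{\frac{sL}m,\frac s{\sqrt m}\Big\}\ge c_0\min\{c^{-1},c^{-1/2}\}.
\]
For small \(c\) this exceeds \(C_0\ge c_t\), and Lemma 2.1 applies. □

## 6. Proofs for general matrices with independent columns

### 6.1. Lemmas

We work under the hypotheses of Theorem 4.4. Replace \(A_j\) by zero whenever \(\|A_j\|_2^2>2\). This preserves (M0) and (M2), and changes nothing outside the exceptional event of probability \(\beta_0\). We may therefore assume that \(\|A_j\|_2^2\le2\) always.

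Let \(p\) be the smallest even integer with \(p\ge4\log(n/\beta)\), and put
\[
\Lambda=p^{1/\alpha}\ge p,\qquad\eta=\Big(\frac{s\Lambda+(1+\nu^2)\Lambda^2}{m}\Big)^{1/2}.
\]
By (4.1), we may take \(\eta\le1\) as small as we wish. Since \(s^{1/p}\le e\), a maximum over \(T\) increases an \(L^p\) bound by a factor of at most \(e\). Below, \(\varepsilon_k\) are independent uniform signs, independent of everything else.

The first lemma is a form of the moment inequalities in [9]. We include a short proof.

**Lemma 6.1.** *Let \(\xi_k\) be finitely many independent random variables, and let \(N,D>0\). Suppose that \(\sum_k\mathbb E|\xi_k|^q\le N(Dq^{1/\alpha})^q\) for all integers \(q\ge1\). Then*
\[
\Big\|\sum_k|\xi_k|\Big\|_{L^p}\le C_\alpha D(N+\Lambda),\qquad\Big\|\sum_k\varepsilon_k\xi_k\Big\|_{L^p}\le C_\alpha D(\sqrt{Np}+\Lambda).
\]

**Proof.** Expand the \(p\)th power, group the terms by the number \(r\) of distinct indices, and use \(q^q\le e^qq!\). This gives
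\[
\mathbb E\Big(\sum_k|\xi_k|\Big)^p\le(e^{1/\alpha}D)^p\sum_{r=1}^p\ \sum_{\substack{q_1+\dots+q_r=p\\ q_i\ge1}}N^r\,\frac{p!}{r!}\prod_i(q_i!)^{1/\alpha-1}.
\]
There are fewer than \(2^p\) terms. Since \(p!/r!\le p^{p-r}\) and \(q_i!\le p^{q_i-1}\), each is at most \(N^r\Lambda^{p-r}\). This proves the first bound.

For the signed sum, only terms with all \(q_i\ge2\) remain. Then \(q_i!\le2p^{q_i-2}\), so each term is at most \(2^{r/\alpha}(Np)^r\Lambda^{p-2r}\). This proves the second bound. □

The next lemma handles all subsets of the support at once, so we need not know which indices OMP leaves unselected.

**Lemma 6.2.** *Let \(\Phi\) be a deterministic seminorm on \(\mathbb R^m\) with \(\Phi(\cdot)\le D\|\cdot\|_2\), and let \(\Gamma\subset T\). Then*
\[
\Big\|\max_{\|u\|_\infty\le1}\Phi(A_\Gamma u)\Big\|_{L^p}\le\frac{KDs}{\sqrt m}+4\Big\|\Phi\Big(\sum_{k\in\Gamma}\varepsilon_kA_k\Big)\Big\|_{L^p}.
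\]

**Proof.** Write \(\Phi=\sup_{w\in\mathcal W}\langle w,\cdot\rangle\), where \(\mathcal W\) is a symmetric subset of the ball of radius \(D\). The maximum equals \(\sup_{w\in\mathcal W}\sum_{k\in\Gamma}|\langle w,A_k\rangle|\). By (M2), each summand has mean at most \(KD/\sqrt m\).

After the means are subtracted, symmetrization [13, Lemma 6.3] inserts the signs \(\varepsilon_k\) at the cost of a factor \(2\) in \(L^p\). The contraction principle [13, Theorem 4.12] replaces \(|\langle w,A_k\rangle|\) by \(\langle w,A_k\rangle\) at the cost of another factor \(2\). □

Write \(G=A_T^*A_T=\Delta+E\), where \(\Delta\) is the diagonal of \(G\). On \(\mathbb R^T\) define the norm
\[
\|v\|_*=\min_{v=v'+v''}\Big(\|v'\|_\infty+\frac{\|v''\|_2}{R}\Big),\qquad R=\sqrt{s/\Lambda}.
\]
For \(j\notin T\), define the deterministic seminorm \(\Phi_j(w)=\|\langle A_j,w\rangle\|_{L^p}\). By (M2),
\[
\Phi_j(w)\le\frac{K\Lambda}{\sqrt m}\|w\|_2 . \tag{6.1}
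\]

**Lemma 6.3.** *Each of the random variables*
\[
\|E\|,\qquad\max_{\|u\|_\infty\le1}\|Eu\|_*,\qquad\max_{\|u\|_\infty\le1}\Phi_j(A_Tu)\quad(j\notin T)
\]
*has \(L^p\) norm at most \(C\eta\).*

**Proof.** We use two standard tools. The first is the decoupling identity of [3]. A matrix on \(T\times T\) with zero diagonal equals four times the average, over all \(\Gamma\subset T\), of its \(\Gamma\times(T\setminus\Gamma)\) blocks, padded with zeros.

The second is [4, Theorem A.1]. For independent positive semidefinite matrices \(Y_k\) of common size at most \(s\), and for \(q\ge1\), it gives
\[
\Big\|\,\big\|\textstyle\sum_kY_k\big\|\,\Big\|_{L^q}\le C\big\|\sum_k\mathbb EY_k\big\|+C(q+\log 3s)\,\big\|\max_k\|Y_k\|\big\|_{L^q}. \tag{6.2}
\]

*The first variable.* Let \(M\) be its \(L^p\) norm, which is finite. For \(i\ne k\) put \(\xi_{ik}=\sqrt m\,E_{ik}\). Conditionally on either \(A_i\) or \(A_k\), this variable has \(L^q\) norm at most \(\sqrt2Kq^{1/\alpha}\). Given \(A_k\), the variables \(\xi_{ik}\), \(i\ne k\), are independent.

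Let \(\tau=\sqrt{s/p}\), and split \(\xi_{ik}=\xi_{ik}'+\xi_{ik}''\), where \(\xi'_{ik}=\xi_{ik}1_{\{|\xi_{ik}|\le\tau\}}\). Let \(\Xi'\) and \(\Xi''\) be the corresponding symmetric matrices with zero diagonal. Given \(A_k\), for integers \(q\ge1\),
\[
\sum_i\mathbb E|\xi_{ik}''|^q\le\tau^{-2}\sum_i\mathbb E|\xi_{ik}|^{q+2}\le p\,(Cq^{1/\alpha})^q,\qquad
\sum_i\mathbb E\big(|\xi_{ik}'|^2/\tau^2\big)^q\le Cp .
\]
Apply Lemma 6.1 to the first family, and apply it with \(\alpha=1\) to the second. We obtain
\[
\Big\|\max_k\sum_i|\xi_{ik}''|\Big\|_{L^p}\le C\Lambda,\qquad\Big\|\max_k\sum_i|\xi_{ik}'|^2\Big\|_{L^p}\le Cs. \tag{6.3}
\]
The first estimate bounds \(\|\Xi''\|\) by \(C\Lambda\) in \(L^p\).

To treat \(\Xi'\), fix \(\Gamma\) and condition on \(A_\Gamma\). The vectors \(w_k=(\xi_{ik}')_{i\in\Gamma}\), \(k\in T\setminus\Gamma\), are then independent. For a unit vector \(\theta\in\mathbb R^\Gamma\),
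\[
\mathbb E\langle\theta,w_k\rangle^2\le2\,\mathbb E\langle A_\Gamma\theta,X_k\rangle^2+2\sum_{i\in\Gamma}\mathbb E|\xi_{ik}''|^2\le C(\|A_\Gamma\|^2+p).
\]
Apply (6.2) to \(Y_k=w_kw_k^*\) with \(q=p/2\), and then integrate over \(A_\Gamma\). By (6.3) and \(\|A_\Gamma\|^2\le2+\|E\|\), the operator norm of the block has \(L^p\) norm at most \(C\sqrt{s(M+p)}\). Decoupling now gives
\[
M\le\frac{C}{\sqrt m}\Big(\Lambda+\sqrt{s(M+p)}\Big)\le C\eta\,(1+\sqrt M).
\]
Since \(\eta\le1\), it follows that \(M\le C\eta\). In particular, \(\|A_T\|\) has \(L^p\) norm at most \(C\).

*The second variable.* Decouple again, and condition on \(A_\Gamma\). Apply Lemma 6.2 to the columns in \(T\setminus\Gamma\), with \(\Phi(w)=\|A_\Gamma^*w\|_*\) and \(D=\|A_\Gamma\|/R\). The first term in that lemma equals \(K\|A_\Gamma\|\sqrt{s\Lambda/m}\), which has \(L^p\) norm at most \(C\eta\).

For the second term, integrate over \(A_\Gamma\) and use \(\|\cdot\|_*\le\|\cdot\|_\infty\). Lemma 6.1, applied conditionally on \(A_i\) for each \(i\), gives
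\[
\frac1{\sqrt m}\Big\|\max_{i\in\Gamma}\Big|\sum_{k\in T\setminus\Gamma}\varepsilon_k\xi_{ik}\Big|\,\Big\|_{L^p}\le\frac{C(\sqrt{sp}+\Lambda)}{\sqrt m}\le C\eta .
\]

*The third variable.* Lemma 6.2, (6.1) and Fubini's theorem bound its \(L^p\) norm by
\[
\frac{K^2s\Lambda}m+4\Big\|\sum_{k\in T}\varepsilon_k\langle A_j,A_k\rangle\Big\|_{L^p}.
\]
By Lemma 6.1, applied conditionally on \(A_j\), this is at most \(C\eta\). □

### 6.2. Proof of Theorem 4.4

Condition on \(z\). A random variable exceeds \(e\) times its \(L^p\) norm with probability at most \(e^{-p}\). We apply this to the variables of Lemma 6.3. We also apply it conditionally on all columns other than \(A_j\), to obtain
\[
|\langle A_j,P_Tr_t\rangle|\le e\,\Phi_j(P_Tr_t)\qquad(j\notin T,\ t<s), \tag{6.4}
\]
\[
|\langle A_j,(I-P_{T\setminus\{j\}})z\rangle|\le\frac{eK\Lambda\|z\|_2}{\sqrt m}\le eK\eta\,x_{\min}\qquad(j\in[n]). \tag{6.5}
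\]
There are at most \(3n^2\) events in all, and \(3n^2e^{-p}\le\beta\). So with probability at least \(1-\beta-\beta_0\), the bounds in (M1), (6.4) and (6.5) hold, and every variable in Lemma 6.3 is at most \(C\eta\le1/4\). We work on this event. There \(\lambda_{\min}(G)\ge1/4\) and \(\|A_T\|\le3/2\).

Splitting \(v=v'+v''\) shows that \(\|Ev\|_*\le\|v\|_*/4\) for every \(v\). From \(v=\Delta^{-1}(Gv-Ev)\) we get \(\|v\|_*\le2\|Gv\|_\infty+\|v\|_*/2\), that is,
\[
\|v\|_*\le4\|Gv\|_\infty .
\]
The same splitting, together with (6.1) and \(\Lambda R/\sqrt m\le\eta\), gives \(\Phi_j(A_Tv)\le C\eta\|v\|_*\).

Fix \(t<s\), and write \(P_Tr_t=A_Tv\). Then \(\|Gv\|_\infty=c_t\) and \(r_t=A_Tv+(I-P_T)z\). By (6.4) and (6.5),
\[
\max_{j\notin T}|\langle A_j,r_t\rangle|\le C\eta\,(c_t+x_{\min}). \tag{6.6}
\]

It remains to bound \(c_t\) from below. Write \(P_Ty=A_T\tilde x\). For \(k\in T\),
\[
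\tilde x_k-x_k=\frac{\langle A_k,(I-P_{T\setminus\{k\}})z\rangle}{\|(I-P_{T\setminus\{k\}})A_k\|_2^2}.
\]
The denominator is at least \(1/4\). Hence (6.5) gives \(|\tilde x_k|\ge\frac34x_{\min}\) when \(\eta\) is small. The vector \(v\) agrees with \(\tilde x\) on \(U_t\), and \(Gv\) vanishes on \(S_t\). Therefore
\[
\tfrac14\|v\|_2^2\le\langle v,Gv\rangle\le c_t\|v_{U_t}\|_1\le\frac{4c_t}{3x_{\min}}\|v\|_2^2,
\]
and so \(c_t\ge\frac3{16}x_{\min}\). For small \(\eta\), the right side of (6.6) is less than \(c_t\). Lemma 2.1 shows that OMP succeeds.

Finally, suppose that \(\|z\|_2\le b_2\le x_{\min}/3\). For \(t<s\) we have \(\|r_t\|_2\ge\|A_Tv\|_2\ge\frac38x_{\min}>b_2\). On the other hand, \(\|r_s\|_2=\|(I-P_T)z\|_2\le b_2\). □

### 6.3. Proof of Theorem 4.6

The upper bound is Theorem 4.4 with \(\beta=1/2\) and \(\beta_0=0\). For the lower bound, recall that \(L=\log^{1/\alpha}n\). We give three examples in which the success probability is below \(1/2\). Each shows that \(m^*\) exceeds the value of \(m\) used.

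*The term \(sL\), when \(s\ge L\).* Let \(c\) be the constant in Theorem 4.2, and take an odd \(m\in[csL/2,csL]\). Since \(L\ge\log n\), the hypotheses of that theorem hold for large \(n\). The success probability is at most \(C/L+5/\sqrt{1000}<1/2\).

*The term \(\nu^2L^2\), when \(\nu\ge4\).* Take an odd \(m\in[\nu^2L^2/8,\nu^2L^2/4]\), so that \(\lambda=L\). Let the columns in \(T\) be uniform on the unit sphere of \(e_0^\perp\), and let the others be spiked two-block columns, all independent. Take \(x=\mathbf 1_T\) and \(z=\nu e_0\). Then
\[
r_{s-1}=(I-P_{S_{s-1}})A_{k_s}+\nu e_0,
\]
so \(c_{s-1}\le1\) and \(\langle r_{s-1},e_0\rangle=\nu\). By Lemma 5.3, with probability at least \(1-4/\sqrt{1000}\), some \(j\notin T\) has absolute score at least \(\nu L/\sqrt m\ge2\). OMP then fails by Lemma 2.1.

*The term \(L^2\).* Put \(m=\lfloor L^2\rfloor\) and \(N=\lceil\sqrt n\rceil\). Draw \(\omega_1,\dots,\omega_N\) independently and uniformly from \(\{\pm1\}^m\). By Hoeffding's inequality and a \(1/2\)-net of the sphere, a fixed signed sum of \(k\) of these vectors has norm at most \(C\sqrt k(\sqrt m+w)\), except with probability \(e^{-w^2}\).

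There are at most \((2eN/k)^k\) such sums. With \(w^2=2k\log(2eN/k)\), the total exceptional probability is at most \(\sum_{k\ge1}(2e)^{-k}<1\). Fix a realization for which all the bounds hold. For each unit vector \(\theta\), the \(k\)th largest of the numbers \(|\langle\omega_i,\theta\rangle|\) is then at most
\[
C\Big(\sqrt{m/k}+\sqrt{\log(2eN/k)}\Big).
\]
If \(X\) is drawn uniformly from this list and \(q\ge4\), it follows from (3.3) that
\[
\|\langle X,\theta\rangle\|_{L^q}\le C\big(\sqrt m\,N^{-1/q}+\sqrt q\big)\le C_\alpha q^{1/\alpha}.
\]
Smaller \(q\) are covered by monotonicity. Thus independent copies of \(X/\sqrt m\) form an \((\alpha,K)\)-ensemble when \(K\) is large in terms of \(\alpha\).

Let \(T\) consist of the last \(s\) indices. With probability at least \(1-Ne^{-n/(2N)}\), every \(\omega_i/\sqrt m\) occurs among the first \(n-s\) columns. Each column in \(T\) then has an identical copy with a smaller index outside \(T\). The first index selected is therefore wrong.

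If \(s<L\), then \(sL\le L^2\). If \(\nu<4\), then \(\nu^2L^2\le16L^2\). So in all cases the three examples give \(m^*\ge c\,(sL+(1+\nu^2)L^2)\). □

## References

[1] R. Adamczak, A.E. Litvak, A. Pajor, N. Tomczak-Jaegermann, Restricted isometry property of matrices with independent columns and neighborly polytopes by random sampling, Constr. Approx. 34 (2011) 61–88.

[2] C. Amiraz, R. Krauthgamer, B. Nadler, Tight recovery guarantees for orthogonal matching pursuit under Gaussian noise, arXiv:1905.12347.

[3] J. Bourgain, L. Tzafriri, Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis, Israel J. Math. 57 (1987) 137–224.

[4] R.Y. Chen, A. Gittens, J.A. Tropp, The masked sample covariance estimator: an analysis via matrix concentration inequalities, arXiv:1109.1637.

[5] S. Dirksen, G. Lecué, H. Rauhut, On the gap between RIP-properties and sparse recovery conditions, arXiv:1504.05073.

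[6] A.K. Fletcher, S. Rangan, Orthogonal matching pursuit: a Brownian motion analysis, arXiv:1105.5853.

[7] O. Guédon, A.E. Litvak, A. Pajor, N. Tomczak-Jaegermann, On the interval of fluctuation of the singular values of random matrices, arXiv:1509.02322.

[8] O. Guédon, E. Milman, Interpolating thin-shell and sharp large-deviation estimates for isotropic log-concave measures, Geom. Funct. Anal. 21 (2011) 1043–1068.

[9] P. Hitczenko, S.J. Montgomery-Smith, K. Oleszkiewicz, Moment inequalities for sums of certain independent symmetric random variables, Studia Math. 123 (1997) 15–42.

[10] A. Joseph, Variable selection in high dimensions with random designs and orthogonal matching pursuit, arXiv:1109.0730.

[11] J.A. Kelner, J. Li, A. Liu, A. Sidford, K. Tian, Semi-random sparse recovery in nearly-linear time, arXiv:2203.04002.

[12] G. Lecué, S. Mendelson, Necessary moment conditions for exact reconstruction via basis pursuit, arXiv:1404.3116. (An earlier use of rare spikes, as in Section 3, to defeat a sparse recovery method.)

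[13] M. Ledoux, M. Talagrand, Probability in Banach Spaces, Springer, 1991.

[14] J. Lin, S. Li, Nonuniform support recovery from noisy random measurements by Orthogonal Matching Pursuit, J. Approx. Theory 165 (2013) 20–40.

[15] H. Rauhut, On the impossibility of uniform sparse reconstruction using greedy methods, Sampl. Theory Signal Image Process. 7 (2008) 197–215.

[16] J.A. Tropp, A.C. Gilbert, Signal recovery from random measurements via orthogonal matching pursuit, IEEE Trans. Inform. Theory 53 (2007) 4655–4666.

[17] R. Vershynin, Introduction to the non-asymptotic analysis of random matrices, in: Compressed Sensing: Theory and Applications, Cambridge University Press, 2012, pp. 210–268.

[18] T. Zhang, Sparse recovery with orthogonal matching pursuit under RIP, IEEE Trans. Inform. Theory 57 (2011) 6215–6221.
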